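\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\wt}{\mathsf{write}}

\begin{document}

\title{\bf Bounding the Overhead of Differentially Private RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private RAM (DP-RAM) lets a client keep $n$ records on an untrusted server while hiding each individual read and write. Its bandwidth overhead is known to be logarithmic when the privacy budget $\varepsilon$ is constant, and constant for some $\varepsilon=\Theta(\log n)$. The budgets in between have remained open. For a client that stores $m$ records, the best general lower bound is $\Omega(\log(n/m)/e^{\varepsilon})$, which is vacuous already at $\varepsilon=\log\log n$.

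In this paper, we show that the overhead is $\Theta(\log(n/m)/(1+\varepsilon))$. Our lower bound holds in the cell-probe model for records of any size, and it tolerates computational privacy, constant $\delta$, and constant error. It builds on an observation from the study of membership inference: however large $\varepsilon$ is, an attack has low precision once its prior is below $e^{-\varepsilon}$. We arrange for the server to have such a prior, and show that the client pays in bandwidth for each of the server's false positives. We then use sub-sampling to build a matching scheme with pure differential privacy, provided the record size and $m$ are at least polylogarithmic. For such records, every super-constant budget is asymptotically cheaper than obliviousness. We end by extending the lower bound to several servers.
\end{abstract}

\section{Introduction}

Encryption hides the contents of outsourced data, but not which parts of it are being used. Oblivious RAM (ORAM) \citep{GO96} hides the access pattern as well, at a price: the client must transfer $\Omega(\log n)$ times as much data as it asks for \citep{LN18}. A natural way to try to lower this price is to ask only for differential privacy (DP) \citep{DMNS06}, so that changing one operation changes the distribution of the server's view by a factor of at most $e^{\varepsilon}$ \citep{WCM18,PY19,PPY19}.

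How much this relaxation saves is understood only at the two extremes. \citet{PY19} showed that a constant budget saves nothing asymptotically, and \citet{PPY19} obtained constant overhead with $\varepsilon=\Theta(\log n)$. The latter work asked what privacy is achievable with small overhead, and showed that its budget is optimal for a restricted class of schemes. For general schemes, it pointed out that the known lower bound decays as $e^{-\varepsilon}$, and so does not exclude constant overhead at $\varepsilon=\Theta(\log\log n)$. The budget needed for constant overhead was thus known only up to an exponential gap.

In this paper, we first prove that every DP-RAM has overhead $\Omega(\log(n/m)/(1+\varepsilon))$. The idea comes from the bound of \citet{TSBP22} on membership inference (MI). They study the \emph{precision} of an attack, and observe that it is governed by the prior probability of membership together with $\varepsilon$. A small prior therefore makes up for a loose DP guarantee. They use this to defend models, and we use it to force a client to work. Our server tries to infer in which of $K$ time intervals the record being read was written, and flags an interval when the read touches many cells last touched during it. With $K=2$, a large $\varepsilon$ allows the server to be almost always right, and we learn nothing. With $K\approx e^{\varepsilon}$, even a read that needs none of the intervals has to raise $\Omega(1)$ flags on average, and each flag costs bandwidth. There are about $\log_K(n/m)$ time scales at which this happens.

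The same reasoning suggests how to build an optimal scheme. We store records in about $e^{\varepsilon/6}$ batches per time scale, and let a read visit only one batch at each scale. On its own this is not private, since the server can rule out every batch that was not visited. We repair it by sub-sampling a small fraction of the records into oblivious storage. That storage is expensive per record, but it holds so few records that the total cost changes by only a constant factor.

In short, we contribute the following:
\begin{itemize}
\item We prove an $\Omega(\log(n/m)/(1+\varepsilon))$ lower bound for all $(\varepsilon,\delta)$-DP RAMs, which improves the dependence on $\varepsilon$ exponentially (Theorem~\ref{thm:lower}). In particular, constant overhead requires $\varepsilon=\Omega(\log(n/m))$, whatever encoding or cryptography is used.
\item We give an $\varepsilon$-DP RAM that matches this bound when the record size and the client memory are at least polylogarithmic (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}).
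\item We show that spreading the data over non-colluding servers does not avoid the lower bound (Corollary~\ref{cor:multi}).
\end{itemize}

\section{Background}

\subsection{Differentially Private RAM}
\label{ssec:model}

We use the cell-probe model, following \citet{LN18} and \citet{PY19}. A RAM holds $n$ records of $b$ bits, with addresses $0,\dots,n-1$, and supports the operations $\rd(a)$ and $\wt(a,v)$. Each operation must be completed before the next one is revealed. The server stores at most $2^w$ cells of $w$ bits, and a \emph{probe} reads one cell and may overwrite it. Between operations the client retains at most $mb$ bits, where $m\geq1$. Computation and scratch space within an operation are free (we return to scratch space in Section~\ref{ssec:scratch}). The client also knows the index of the current operation and an arbitrarily long secret random string $R$, which determines the initial state of both parties.

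A RAM has \emph{error} $\alpha$ if, on every fixed sequence of operations, each read returns the last value written to its address with probability at least $1-\alpha$. We consider sequences of an even length $T$ with $2n\leq T\leq\mathrm{poly}(n)$. The \emph{overhead} is the maximum over such sequences of
\[
\frac{w\cdot\EE[\text{number of probes}]}{b\cdot T}.
\]
The server's view of a sequence $Q$, written $\view(Q)$, lists for each operation the addresses of the cells that it probed. Two sequences are \emph{adjacent} if they differ in at most one operation.

\begin{definition}[DP-RAM]
\label{def:dp}
A RAM is $(\varepsilon,\delta)$-DP if for all adjacent $Q,Q'$ and every test $A$,
\[
\PP\big(A(\view(Q'))=1\big)\leq e^{\varepsilon}\,\PP\big(A(\view(Q))=1\big)+\delta .
\]
It is $\varepsilon$-DP if this holds with $\delta=0$.
\end{definition}

Our lower bound only uses tests that count repeated addresses, so it also applies when Definition~\ref{def:dp} is required of efficient tests alone. Our scheme satisfies the definition for all tests. As usual, the contents of cells are left out of the view because they can be encrypted. We write $\log$ for the base-two logarithm.

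\subsection{Membership Inference}

An MI attack flags points that it believes were used to train a model. Its \emph{recall} is the probability that a member is flagged, and its \emph{precision} is the probability that a flagged point is a member. Suppose that points enter the training set independently, that a given point does so with probability $p$, and that training is $\varepsilon$-DP. By pairing each dataset containing the point with the adjacent one lacking it, \citet{TSBP22} showed that
\begin{equation}
\label{eq:thudi}
\Big(1+e^{\varepsilon}\tfrac{1-p}{p}\Big)^{-1}\;\leq\;\text{precision}\;\leq\;\Big(1+e^{-\varepsilon}\tfrac{1-p}{p}\Big)^{-1}.
\end{equation}
The right side is at most $e^{\varepsilon}p$, so it is informative for any $\varepsilon$ once $p$ is about $e^{-\varepsilon}$. For $(\varepsilon,\delta)$-DP they obtain a similar upper bound when the recall is large compared with $\delta$. Both sides of \eqref{eq:thudi} matter for us. The right side drives Section~\ref{sec:lower}, and the left side is the obstacle that Section~\ref{sec:upper} has to overcome.

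\subsection{Previous Bounds}
\label{ssec:previous}

\citet{LN18} proved that ORAM has overhead $\Omega(\log(n/m))$, using the information transfer method of \citet{PD06}, and \citet{AKLNPS20} achieved $O(\log n)$. \citet{PY19} extended the lower bound to DP-RAM with $\varepsilon=O(1)$ and $\delta\leq1/3$. For general $\varepsilon$ their argument gives $\Omega(\log(n/m)/e^{\varepsilon})$, as noted by \citet{PPY19}. Later work obtained logarithmic bounds on the number of probes when cells are much larger than records \citep{KL21,PY23}, which is a different direction from ours.

\citet{PPY19} proved a bound of $\Omega(\log_m((1-\alpha)n/e^{\varepsilon}))$ in the \emph{balls and bins} model, where records are opaque and can only be moved. That bound needs $\delta=0$ and privacy against unbounded tests, and it is constant when $m=n^{\Omega(1)}$. As for constructions, \citet{WCM18} modify a tree-based ORAM to trade privacy for bandwidth, and \citet{PPY19} reach constant overhead at $\varepsilon=\Theta(\log n)$. We know of no earlier scheme in this model that beats the ORAM lower bound by more than a constant factor with $\varepsilon=o(\log n)$ and $m\leq n^{1-\Omega(1)}$.

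Our proofs reuse several tools from this literature. The way we charge probes to time intervals is due to \citet{PD06}, and combining it with a change to a single read is due to \citet{PY19}. Splitting intervals into many parts was used by \citet{PD06} to trade update time against query time, and by \citet{KL21} to handle large cells. Summing the DP inequality over many candidates, as in Lemma~\ref{lem:precision}, also appears in the bound of \citet{PPY19} for stateless retrieval. What is new in our lower bound is to treat the number of parts as the inverse of an MI prior and tie it to $e^{\varepsilon}$.

Our scheme takes random leaves and a position map from \citet{SCSL11}, permuted buckets read one slot at a time from \citet{RFKSSDD15}, and level-by-level rebuilding from \citet{FNRSS15}. \citet{AFNPR17} use a wide tree similar to ours, and read its nodes by private information retrieval, which requires server computation. We replace that step with randomized response \citep{Warner65} and a sub-sampled pool.

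\section{A Lower Bound on the Overhead of DP-RAM}
\label{sec:lower}

\subsection{The Setting}
\label{ssec:setting}

We start with the form of the precision bound that we need.

\begin{lemma}[DP forces false positives]
\label{lem:precision}
Consider an $(\varepsilon,\delta)$-DP RAM. Let $Q,Q_1,\dots,Q_J$ be jointly distributed sequences, independent of $R$, such that each $Q_j$ is always adjacent to $Q$. Let $A_1,\dots,A_J$ be tests with average recall $r=\frac1J\sum_j\PP(A_j(\view(Q_j))=1)$. Then the expected number of tests that accept $\view(Q)$ is at least $Je^{-\varepsilon}(r-\delta)$.
\end{lemma}

\begin{proof}
Apply Definition~\ref{def:dp} to each value of the pair $(Q,Q_j)$ and average. This gives $\PP(A_j(\view(Q))=1)\geq e^{-\varepsilon}\big(\PP(A_j(\view(Q_j))=1)-\delta\big)$. Now sum over $j$.
\end{proof}

To see the link with \eqref{eq:thudi}, let $Q$ be a uniformly chosen one of the $Q_j$, so that each candidate has prior $p=1/J$. For $r>\delta$, the lemma then bounds the precision of the flags by $e^{\varepsilon}p/(1-\delta/r)$. We will apply it to a $Q$ that does not depend on the candidates, so that the costs found at different times and scales can be added up.

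Fix an $(\varepsilon,\delta)$-DP RAM with error $\alpha$, assume that
\[
\gamma:=1-\alpha-\delta-2^{-\lceil b/2\rceil}>0,
\]
and set
\[
K=\lceil e^{\varepsilon}\rceil,\qquad
\ell_0=\Big\lceil\frac{128m}{\gamma^3}\Big\rceil,\qquad
L=\Big\lfloor\frac{\log(n/\ell_0)}{\log(2K)}\Big\rfloor,\qquad
g=\Big\lfloor\frac{b}{6w}\Big\rfloor+1 .
\]
The \emph{reference sequence} $Q$ has $N=T/2\geq n$ rounds. Round $t$ consists of $\rd(0)$ followed by $\wt(t\bmod n,V_t)$, where the $V_t$ are independent and uniform in $\{0,1\}^b$.

For $1\leq h\leq L$, cut the rounds from the start into consecutive \emph{windows} of length $\ell_0(2K)^h$, dropping an incomplete last one. This length is at most $n\leq N$, so the windows of each scale $h$ cover at least $N/2$ rounds. Each window is divided into $2K$ consecutive \emph{parts} of equal length. A probe is \emph{charged} to a window if it and the preceding probe of the same cell occur in different parts of that window. Any smaller window that meets a larger one lies inside one of its parts, so no probe is charged twice.

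Let $I$ be a part of some window, with $|I|=\ell\geq\ell_0$. In the execution of $Q$, let $Y_I$ be the number of probes charged to the window whose preceding probe lies in $I$. We call $I$ \emph{light} if
\[
\EE[Y_I]\leq\frac{\gamma^3\ell b}{192w},
\]
and \emph{heavy} otherwise. For a round $t$ in a later part of the same window, let $X_{I,t}$ be the number of distinct cells probed by the read of round $t$ whose last probe before that round lies in $I$. This is a function of the view, and our attack flags $I$ when $X_{I,t}\geq g$. Finally, let $Q_{I,t}$ be obtained from $Q$ by replacing the read of round $t$ with $\rd(S\bmod n)$, for an independent uniform $S\in I$. The next lemma uses only the correctness of the RAM.

\begin{lemma}[The attack has high recall on light parts]
\label{lem:recall}
If $I$ is light, then $\PP(X_{I,t}\geq g)\geq\delta+\gamma/2$ in the execution of $Q_{I,t}$.
\end{lemma}

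\begin{proof}
Let $U$ consist of $R$ and all $V_u$ with $u\notin I$. From the execution of $Q$, let $Z$ consist of two things: the client's state at the end of $I$, and the address and contents at that moment of every cell that is probed both in $I$ and in a later part of the window. There are exactly $Y_I$ such cells. Hence $Z$ has a prefix-free encoding of length $mb+1+(2w+1)Y_I$, and its entropy satisfies
\begin{equation}
\label{eq:entropy}
H(Z)\leq 2mb+3w\,\EE[Y_I]\leq\frac{\gamma^3\ell b}{64}+\frac{\gamma^3\ell b}{64}=\frac{\gamma^3\ell b}{32}.
\end{equation}

We first show that $(Z,U)$ leaves few possible answers for a read that does not raise the flag. From $U$ we can compute the server's memory $M$ at the start of $I$. Using $Z$, we can then replay all rounds after $I$ and before $t$. Indeed, a cell already probed in the replay has known contents. Any other cell that the replay probes is either listed in $Z$, or was not probed in $I$ and so agrees with $M$. These rounds are the same in $Q$ and $Q_{I,t}$.

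Now fix $s\in I$ and consider running $\rd(s\bmod n)$ in round $t$. Call a list of at most $g-1$ address--contents pairs a \emph{hint}. Given a hint, simulate the read by taking each cell from the replay if it was probed there, otherwise from the hint if it is listed, and otherwise from $M$. The number of hints is at most $(2^{2w}+1)^{g-1}\leq2^{3w(g-1)}\leq2^{\lfloor b/2\rfloor}$. So the outputs of the simulations that halt lie in a set $\mathcal{L}_s\subseteq\{0,1\}^b$ determined by $(Z,U)$, which we pad to size exactly $2^{\lfloor b/2\rfloor}$. If the real read has $X_{I,t}<g$, then the hint listing those $X_{I,t}$ cells reproduces it, and its output lies in $\mathcal{L}_s$. The correct output is $V_s$, because $t-s<n$. Writing $\pi_s=\PP(V_s\in\mathcal{L}_s)$, we get
\begin{equation}
\label{eq:recall}
\PP(X_{I,t}\geq g\mid S=s)\geq1-\alpha-\pi_s .
\end{equation}

It remains to bound $\pi_s$. Let $q=2^{-\lceil b/2\rceil}$ and $u_s=\max\{\pi_s-q,0\}$, and let $\iota_s$ be the mutual information between $V_s$ and $(Z,U)$. If these were independent, the event $V_s\in\mathcal{L}_s$ would have probability $q$. By data processing,
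\[
\iota_s\geq\pi_s\log\frac{\pi_s}{q}+(1-\pi_s)\log\frac{1-\pi_s}{1-q}\geq\max\Big\{\frac{u_sb}{2}-1,\;2u_s^2\Big\}.
\]
The first term in the maximum uses that binary entropy is at most $1$, and the second is Pinsker's inequality. Using the first when $u_sb\geq4$ and the second otherwise, we find $\iota_s\geq u_s^3b/4$. The $V_s$ with $s\in I$ are independent of each other and of $U$, so $\sum_{s\in I}\iota_s\leq H(Z)$. By \eqref{eq:entropy} the average of $u_s^3$ over $I$ is at most $\gamma^3/8$, and by convexity the average of $u_s$ is at most $\gamma/2$. Averaging \eqref{eq:recall} over $s$ now gives $\PP(X_{I,t}\geq g)\geq1-\alpha-q-\gamma/2=\delta+\gamma/2$.
\end{proof}

\subsection{Our Bound}

We can now combine the two lemmas.

\begin{theorem}[DP bounds overhead from below]
\label{thm:lower}
Every $(\varepsilon,\delta)$-DP RAM with error $\alpha$ and $\gamma=1-\alpha-\delta-2^{-\lceil b/2\rceil}>0$ has overhead at least
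\[
\frac{\gamma^3}{3072}\left\lfloor\frac{\log\big(n/\lceil128m/\gamma^3\rceil\big)}{\log\big(2\lceil e^{\varepsilon}\rceil\big)}\right\rfloor .
\]
\end{theorem}

The proof shows that every window is expensive for one of two reasons. If many of its parts are heavy, it is expensive by definition. If many are light, the attack has high recall on each of them. There are then so many candidates that the factor $J$ in Lemma~\ref{lem:precision} cancels the factor $e^{-\varepsilon}$.

\begin{proof}
The floor in the statement is $L$, and we may assume $L\geq1$. Fix a window with parts of length $\ell$, and let $C$ be the expected number of probes charged to it in the execution of $Q$.

Suppose at least $K/2$ of its first $K$ parts are heavy. The variables $Y_I$ count disjoint sets of charged probes, so
\[
C\geq\frac K2\cdot\frac{\gamma^3\ell b}{192w}=\frac{\gamma^3K\ell b}{384w}.
\]

Otherwise $J\geq K/2$ of the first $K$ parts are light. Fix one of the $K\ell$ rounds $t$ in the second half of the window. We apply Lemma~\ref{lem:precision} to the sequences $Q_{I,t}$ and the tests $X_{I,t}\geq g$, with $I$ ranging over these light parts. By Lemma~\ref{lem:recall} we have $r\geq\delta+\gamma/2$. So in the execution of $Q$, the expected number of these parts flagged in round $t$ is at least
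\[
\frac K2\cdot e^{-\varepsilon}\cdot\frac\gamma2\geq\frac\gamma4 .
\]
Each cell counted by $X_{I,t}$ yields a probe charged to the window, namely its first probe in round $t$, and different pairs $(I,t)$ yield different probes. Since $g>b/(6w)$,
\[
C\geq K\ell\cdot\frac\gamma4\cdot\frac{b}{6w}\geq\frac{\gamma^3K\ell b}{384w}.
\]

The window has $2K\ell$ rounds, so in both cases it is charged at least $\gamma^3b/(768w)$ probes per round in expectation. Each of the $L$ scales covers at least $N/2=T/4$ rounds, and no probe is charged twice. Thus $Q$ makes at least $LT\gamma^3b/(3072w)$ probes in expectation, and so does some fixed choice of the values $V_t$.
\end{proof}

Solving for $\varepsilon$ answers the question of \citet{PPY19} for general schemes.

\begin{corollary}[Small overhead needs a large budget]
\label{cor:budget}
Let $b\geq3$ and $\alpha,\delta\leq1/3$. An $(\varepsilon,\delta)$-DP RAM with error $\alpha$ and overhead at most $\kappa$, where $\kappa\geq1$, has $\varepsilon\geq\Omega(\log(n/m)/\kappa)-O(1)$.
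\end{corollary}

\begin{proof}
Here $\gamma\geq1/12$, so $\ell_0=O(m)$, and Theorem~\ref{thm:lower} gives $L=O(\kappa)$. By the definition of $L$ we have $\ln(n/\ell_0)<(L+1)\ln(2K)$, and $\ln(2K)\leq\varepsilon+\ln4$.
\end{proof}

\paragraph{Remark on tightness} Some condition like $\gamma>0$ is needed. A client that acts as a plain array with probability $\delta$, and otherwise never contacts the server, is $(0,\delta)$-DP and has error $1-\delta$. The next section shows that the dependence on $\varepsilon$ cannot be improved either.

\section{A Matching Scheme from Sub-sampling}
\label{sec:upper}

\subsection{Why Dummy Reads Are Not Enough}

Suppose the records of a given age are stored in $\mu$ batches, according to when they were written. Hiding the batch completely costs a factor of $\mu$ in either of the obvious ways: we can visit every batch on each read, or reshuffle all batches whenever a new one arrives. Theorem~\ref{thm:lower} leaves room for only a constant cost. So we would like to visit the correct batch if the record has this age, and one uniformly random batch if it does not.

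This raises the likelihood of the visited batch by a factor of only $\mu$, which is compatible with the right side of \eqref{eq:thudi} for $\varepsilon=O(\log\mu)$. It is not compatible with the left side, because the server becomes certain that the record is in none of the other batches. We therefore sample each written record with probability $p$ and keep the sampled ones in a \emph{pool}, which every read visits and every arrival reshuffles. The pool is as large as $p\mu$ batches, so we can afford $p=2/\mu$.

\subsection{The Scheme}
\label{ssec:scheme}

Throughout this section $n$ is a sufficiently large power of two, and
\begin{equation}
\label{eq:regime}
\log^3n\leq m\leq n,\qquad w\geq2\log(nb),\qquad b\geq w\log^3n .
\end{equation}
For example, $w=\Theta(\log n)$ and $b=\Theta(\log^4n)$ are allowed. We use one known result as a black box.

\begin{fact}[\citealp{DMN11,CNS18}]
\label{fact:oram}
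There is a RAM for $n$ records of $O(\log n)$ bits that never errs, and whose view has a distribution depending only on the number of operations. Its client holds $O(1)$ cells, its server holds $O(n\log n)$ cells, and it makes $O(\log^3n)$ probes per operation, amortized and in expectation.
\end{fact}

\paragraph{The forest} Let $2\leq\mu\leq n$ be a power of two and $p=2/\mu$. Let $z$ be the power of two in $[\log^2n,2\log^2n)$, and let $P_0\geq z$ be the largest power of two not exceeding $m/4$. Define periods $P_d=\min\{\mu P_{d-1},n\}$, and let $D=\lceil\log_\mu(n/P_0)\rceil$ be the first index with $P_D=n$. The server stores a forest with levels $1,\dots,D+1$. Level $d$ has $P_{d-1}/z$ nodes, and for $d\leq D$ each of them has $P_d/P_{d-1}\leq\mu$ children. The $n/z$ nodes of level $D+1$ are the leaves.

\paragraph{Copies} Number the operations $1,\dots,T$. Operation $t$, whether a read or a write, creates a new \emph{copy} of its record. The copy carries the current value, the time $t$, a uniform leaf $\lambda_t$, and an independent bit $s_t$ that equals $1$ with probability $p$. If $s_t=1$ we call the copy \emph{sampled}. It stays \emph{live} until the next operation on the same address, and we call $t$ the \emph{predecessor} of that operation. A \emph{position map}, stored using Fact~\ref{fact:oram} with its own coins, holds $(t,\lambda_t,s_t)$ for the live copy of each address. New copies go to a buffer at the client.

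\paragraph{Packets} To build a \emph{packet} from a set of copies, we keep the $4z$ oldest if there are more, and add numbered dummies to reach $8z$ items. We write the items to $8z$ slots in a fresh uniformly random order. A header of $O(zw)=O(b)$ bits records which item is in each slot and which items have been fetched.

To \emph{fetch} from a packet, we read its header. If $4z$ items have been fetched already, we stop. Otherwise we read one slot and mark its item as fetched in the header. The slot is that of the wanted copy if it is in the packet, and that of the lowest-numbered unfetched dummy if not.

Every node has one pool packet, which initially holds no copies. A node at a level $d\leq D$ also has up to $P_d/P_{d-1}$ batch packets, numbered in order of arrival. All packets are kept at fixed locations.

\paragraph{Maintenance} To \emph{deliver} a set of copies to a node at a level $d\leq D$, we build a new batch packet from the unsampled ones, and rebuild the pool from the sampled ones and the unfetched copies of the old pool. At a leaf, all delivered copies go into the rebuilt pool. A delivery is carried out even if its set is empty.

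After operation $t$, if $P_0$ divides $t$, the client empties its buffer, delivering to each node of level $1$ the copies whose leaves lie below it. Then, for $d=1,\dots,D$ in order, if $P_d$ divides $t$, it flushes every node of level $d$. That is, it downloads the node's packets, delivers the unfetched copies to the node's children according to their leaves, and resets the node to an empty pool and no batches. Maintenance always transfers whole packets, so the cells it probes depend only on $t$.

This schedule tells us where copy $\tau$ should be at the start of operation $t>\tau$. It is in the buffer if $[\tau,t)$ contains no multiple of $P_0$. Otherwise it is at the largest level $d\leq D+1$ such that $[\tau,t)$ contains a multiple of $P_{d-1}$. If $d\leq D$, the number of the batch with which it arrived is also a function of $\tau$ and $t$ alone.

\paragraph{Operations} Operation $t$ on address $a$ proceeds as follows.
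\begin{enumerate}
\item Read the position map's entry for $a$ and replace it by $(t,\lambda_t,s_t)$. If the old entry is $(\tau,\lambda_\tau,s_\tau)$, then copy $\tau$ is the wanted copy and we set $\lambda=\lambda_\tau$. If there is no old entry, no copy is wanted and $\lambda$ is a fresh uniform leaf.
\item Draw $j_1,\dots,j_D$ independently and uniformly from $\{1,\dots,\mu\}$. If the wanted copy is unsampled and is scheduled to be at a level $d\leq D$, replace $j_d$ by its batch number.
\item At each node on the path to $\lambda$, fetch from the pool. At the node of level $d\leq D$, also fetch from batch packet $j_d$ if it exists.
\item Take the old value from the wanted copy, which was either fetched or is now removed from the buffer, and use $0$ if there is none. Answer the operation, put copy $t$ in the buffer, and run maintenance.
\end{enumerate}
We call $\sigma_t=(\lambda,j_1,\dots,j_D)$ the \emph{signature} of operation $t$.

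\begin{lemma}[The view reveals only signatures]
\label{lem:view}
The conditional distribution of the view given $(\sigma_1,\dots,\sigma_T)$ is the same for all sequences of $T$ operations.
\end{lemma}

\begin{proof}
Fix the operations and all randomness other than the orders within packets and the coins of the position map. This fixes the signatures, since the position map never errs. It also fixes which items are in each packet and which are fetched, since none of our rules for choosing items refers to their slots.

The probes of the position map have a distribution that depends only on $T$, and the probes of maintenance are deterministic. The signatures determine when each packet is fetched from, and hence all header probes and which fetches read a slot. It remains to consider the slots. A copy is wanted by at most one operation, and a packet has at least $4z$ dummies, so the fetches from one packet read distinct items. As the order of the packet is uniform, their slots form a uniformly random sequence of distinct positions, independently for each packet. We have described the distribution of the view using only the signatures.
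\end{proof}

\begin{lemma}[Signatures are close to uniform]
\label{lem:signature}
For a fixed sequence of operations, the signatures are independent. The distribution of $\sigma_t$ depends only on $t$ and its predecessor, and its density with respect to the uniform distribution lies between $p$ and $p+(1-p)\mu$.
\end{lemma}

\begin{proof}
The signature $\sigma_t$ is determined by $t$, its predecessor $\tau$, the pair $(\lambda_\tau,s_\tau)$, and coins used nowhere else. Distinct operations have distinct predecessors, which gives independence. If there is no predecessor, or copy $\tau$ is scheduled to be in the buffer or at a leaf, then $\sigma_t$ is uniform and its density is $1$. Otherwise, let $d$ and $j^*$ be the scheduled level and batch number. With probability $p$ the signature is uniform, and with probability $1-p$ it is uniform subject to $j_d=j^*$. Its density is thus $p+(1-p)\mu\cdot\mathbf{1}[j_d=j^*]$.
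\end{proof}

\subsection{Our Guarantees}

\begin{theorem}[Sub-sampling lowers overhead]
\label{thm:upper}
Under \eqref{eq:regime}, the scheme is $\varepsilon$-DP for $\varepsilon=6\ln(\mu-1)$, has error $n^{-\omega(1)}$, and has overhead $O(1+\log(n/m)/\log\mu)$. The client retains at most $mb$ bits between operations and needs scratch space for $O(\mu\log^2n)$ records. The server stores $O(nb)$ bits.
\end{theorem}

Privacy holds because one operation can affect only three signatures. For correctness, we check that each packet expects at most $2z$ copies and $2z$ fetches, while it has room for $4z$ of each.

\begin{proof}
\emph{Privacy.} Let two sequences differ only in operation $i$, where they use addresses $a$ and $a'$. At most three operations have different predecessors in the two sequences: operation $i$, the first later operation on $a$, and the first later operation on $a'$. By Lemma~\ref{lem:signature}, the probabilities of any tuple of signatures under the two sequences differ by a factor of at most
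\[
\Big(1+\mu\,\frac{1-p}{p}\Big)^3=\Big(1+\frac{\mu(\mu-2)}{2}\Big)^3\leq(\mu-1)^6 .
\]
By Lemma~\ref{lem:view}, the same holds for views. Neither lemma assumes that the scheme answers correctly, so no $\delta$ term arises.

\emph{Error.} Fix the operations, which fixes when each copy is live. For each packet that is ever built, let its \emph{load} be the number of copies that are live when it is built and that the schedule, their leaves and their bits assign to it. Let its \emph{demand} be the number of fetches directed to it. The load is a sum of independent indicators, and by Lemma~\ref{lem:signature} so is the demand. A uniform leaf lies below a given node of level $d$ with probability $z/P_{d-1}$, which gives the following bounds.
\begin{itemize}
\item A batch packet at level $d$ draws on $P_{d-1}$ operations, so its expected load is at most $z$.
\item A pool at a level $d\leq D$ draws on at most $P_d\leq\mu P_{d-1}$ operations, so its expected load is at most $p\mu z=2z$. At most $n$ copies are live at any time, so a pool at a leaf has expected load at most $z$.
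\item A pool at a level $d\leq D+1$ is replaced within $P_{d-1}$ operations, so its expected demand is at most $z$.
\item A batch packet at level $d$ exists for at most $P_d$ operations. In each of them $j_d$ is independent of $\lambda$. It equals the packet's number with probability at most $1/\mu$, unless the predecessor is one of the $P_{d-1}$ operations on which the packet draws. So the expected demand is at most $(z/P_{d-1})(P_d/\mu+P_{d-1})\leq2z$.
\end{itemize}
By the Chernoff bound, each load and each demand exceeds $4z$ with probability at most $e^{-2z/3}$. Only $\mathrm{poly}(n)$ packets are built, so with probability $1-n^{-\omega(1)}$ none exceeds $4z$. In that event, induction over time shows that no copy is dropped, no fetch stops early, and the unfetched copies in each packet are exactly the live copies assigned to it. Every wanted copy is then found, and every read is correct.

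\emph{Cost.} The position map transfers $O(w\log^3n)=O(b)$ bits per operation. An operation makes at most $2D+1$ fetches of $O(b)$ bits each. A packet occupies $O(zb)$ bits. Emptying the buffer moves $O(P_0/z)$ packets once every $P_0$ operations, and flushing level $d$ moves $O(P_d/z)$ packets once every $P_d$ operations. Each therefore costs $O(b)$ bits per operation, and the overhead is $O(D+1)=O(1+\log(n/m)/\log\mu)$.

Between operations the client holds at most $P_0\leq m/4$ copies of at most $2b$ bits each, and $O(w)$ further bits. Flushing one node involves $O(\mu)$ packets, which gives the bound on scratch space. The forest has $O(\sum_dP_d/z)=O(n/z)$ packets and the position map has $O(n\log n)$ cells, for a total of $O(nb)$ bits. By \eqref{eq:regime}, these fit in $2^w$ cells.
\end{proof}

Together, the two theorems determine the trade-off.

\begin{corollary}[The optimal overhead]
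\label{cor:tight}
Assume \eqref{eq:regime}, $m=o(n)$, and $0\leq\varepsilon\leq\frac12\ln(n/m)$. Every $(\varepsilon,1/3)$-DP RAM with error $1/3$ has overhead
\[
\Omega\Big(\frac{\log(n/m)}{1+\varepsilon}\Big),
\]
and there is an $\varepsilon$-DP RAM with error $n^{-\omega(1)}$ whose overhead is of this order.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lower} we have $\gamma\geq1/12$, and the quantity inside the floor is at least $(\ln(n/m)-O(1))/(\varepsilon+\ln4)$. This is at least $1$ for large $n$, so the floor loses at most a factor of two. In Theorem~\ref{thm:upper}, let $\mu$ be the largest power of two not exceeding $1+e^{\varepsilon/6}$. Then $6\ln(\mu-1)\leq\varepsilon$, and $\mu\geq\max\{2,e^{\varepsilon/6}/2\}$ gives $\log\mu=\Omega(1+\varepsilon)$.
\end{proof}

\section{Discussion}

We first consider two changes to the model: adding servers, and charging for scratch space. We then compare our bounds with earlier ones and say what they leave open.

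\subsection{Generalizing to Several Servers}

A client might hope to save bandwidth by dividing the cells among servers that do not collude, so that each sees only the probes to its own cells. For ORAM this is known not to remove the logarithmic overhead \citep{LSY20}. Our bound carries over as well, because each server can count its own share of $X_{I,t}$.

\begin{corollary}[Several servers]
\label{cor:multi}
Suppose the cells are partitioned among $\nu$ servers, and the view of each single server is $(\varepsilon,\delta)$-DP. Then Theorem~\ref{thm:lower} holds with $\gamma=1-\alpha-\nu\delta-2^{-\lceil b/2\rceil}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:recall} does not use privacy, so with this $\gamma$ it gives $\PP(X_{I,t}\geq g)\geq\nu\delta+\gamma/2$ under $Q_{I,t}$ for every light $I$. Write $X_{I,t}=\sum_iX^i$, where $X^i$ counts the cells of server $i$. Apply the privacy of server $i$ to the tests $X^i\geq k$ for $k=1,\dots,g$, and sum over $k$ and $i$. This gives
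\[
\EE_{Q}[X_{I,t}]\geq e^{-\varepsilon}\Big(\EE_{Q_{I,t}}\Big[\sum_i\min\{X^i,g\}\Big]-\nu g\delta\Big)\geq e^{-\varepsilon}g\,\frac\gamma2,
\]
because the inner sum is at least $g$ whenever $X_{I,t}\geq g$. Summing over at least $K/2$ light parts and $K\ell$ rounds gives the same bound on $C$ as in the proof of Theorem~\ref{thm:lower}, and the rest of that proof does not use privacy.
\end{proof}

\subsection{Charging for Scratch Space}
\label{ssec:scratch}

The cell-probe model does not charge for memory used within an operation, but a real client has to provide it. Charging for it cannot weaken Theorem~\ref{thm:lower}. In our scheme, restricting to $\mu\leq m^{1/3}$ keeps the total client memory at $O(m)$ records, and the overhead becomes
\[
O\Big(1+\frac{\log(n/m)}{\min\{1+\varepsilon,\;\log m\}}\Big).
\]
So Corollary~\ref{cor:tight} is unaffected when $\varepsilon=O(\log m)$, which covers its whole range if $m=n^{\Omega(1)}$. For $\log m\leq\varepsilon\leq\frac12\ln n$, the scheme moves $O(\log_mn)$ records per operation and never combines them. This has the same order as the balls and bins lower bound of \citet{PPY19}.

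\subsection{Comparison with Earlier Results}

Table~\ref{tb:bounds} collects the bounds. As an example, take $m=\sqrt n$ and $\varepsilon=\log\log n$. Earlier work placed the overhead somewhere between a constant and $O(\log n)$. Under \eqref{eq:regime}, we now know it is $\Theta(\log n/\log\log n)$.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
\textbf{Paper} & \textbf{Overhead} & \textbf{Applies to}\\
\midrule
\citet{PY19} & $\Omega(\log(n/m)/e^{\varepsilon})$ & all schemes\\
\citet{PPY19} & $\Omega(\log_m(n/e^{\varepsilon}))$ & balls and bins, $\delta=0$\\
Theorem~\ref{thm:lower} & $\Omega(\log(n/m)/(1+\varepsilon))$ & all schemes\\
\midrule
\citet{AKLNPS20} & $O(\log n)$ & computational ORAM\\
\citet{PPY19} & $O(1)$ & some $\varepsilon=\Theta(\log n)$\\
Theorem~\ref{thm:upper} & $O(\log(n/m)/(1+\varepsilon))$ & $\delta=0$, under \eqref{eq:regime}\\
\bottomrule
\end{tabular}
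\caption{Lower and upper bounds for DP-RAM. Ours are stated for $m=o(n)$ and $\varepsilon\leq\frac12\ln(n/m)$.}
\label{tb:bounds}
\end{table}

Two cases are not settled by our results. First, our scheme needs records large enough to absorb the cost of the position map. For records of $O(\log n)$ bits, Theorem~\ref{thm:lower} still holds, but we do not know whether it is tight for intermediate $\varepsilon$. Second, our attack needs to know which probes belong to which operation. \citet{HKKS19} removed this assumption for ORAM, and we have not done so here.

\section{Conclusion}

We showed that the overhead of differentially private RAM can fall at most in inverse proportion to the privacy budget, and that this rate is achieved for records of polylogarithmic size. Both results come from weighing $e^{\varepsilon}$ against a small probability, as in the MI precision bound of \citet{TSBP22}. In the lower bound, a prior of $e^{-\varepsilon}$ forces the client to pay for false positives at every time scale. In the scheme, hiding an $e^{-\Theta(\varepsilon)}$ fraction of the records completely is enough to protect all of them.

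\end{document}
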